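# A nested accelerated proximal method for smooth convex optimization with on-demand gradient accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundle methods with on-demand accuracy use coarse evaluations in their inner loop and keep precise ones for serious steps. We determine, up to subpolynomial factors, how much can be saved by mixing accuracies when gradient errors are adversarial. We consider unconstrained convex problems with a Lipschitz or Hölder continuous gradient and known problem constants. The answer is a *square-root law*: to find an $\epsilon$-solution from distance $D$, the $j$-th most accurate gradient needs an error of about $\sqrt j\,\epsilon/D$. We give a deterministic method that follows this law and keeps the accelerated number of calls, both up to a factor $\epsilon^{-o(1)}$. In high dimension, a matching lower bound holds even for randomized methods. If the gradient is Lipschitz and error $\delta$ costs $\delta^{-\gamma}$, the optimal dimension-free cost is therefore $\epsilon^{-\max\{\gamma,\,1/2+3\gamma/4\}+o(1)}$, whereas the standard deterministic bound is $\epsilon^{-1/2-\gamma}$. In high dimension, we also show that the saving disappears for deterministic methods on nonsmooth functions, and for oracles that return inexact cuts of a smooth function.

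## 1. Introduction

We consider the unconstrained problem
$$f^\star=\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is convex and has a minimizer within distance $D$ of a given point $x_0$. We assume that, for some $\nu\in(0,1]$,
$$\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu\qquad\forall x,y\in\mathbb R^n.\tag{2}$$
An $\epsilon$-solution is a point $x$ with $f(x)-f^\star\le\epsilon$. With exact gradients, accelerated methods find one in $\mathcal O(Q)$ calls, where
$$Q=\big(MD^{1+\nu}/\epsilon\big)^{2/(1+3\nu)}.$$
This is optimal in high dimension (Nesterov, 1983; Nemirovski and Nesterov, 1985). For $\nu=1$ we have $Q=\sqrt{MD^2/\epsilon}$.

The proximal bundle method (PBM) reached this rate only recently. Liao, Madden and Zheng (2025) treat its null steps as an inner solver for a proximal subproblem, and they add Nesterov's extrapolation to the outer loop. This gives the optimal rate for $\nu=1$. Bundle methods under Hölder smoothness have since been studied by Liao and Zheng (2026) and Lin and Zhang (2026).

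Counting calls treats all evaluations as equally expensive. In many applications of bundle methods, a gradient comes from a simulation or an auxiliary optimization problem, and its price depends on its accuracy. Methods with *on-demand accuracy* exploit this by asking for precision mainly at serious steps (de Oliveira and Sagastizábal, 2014; de Oliveira, Sagastizábal and Lemaréchal, 2014).

The deterministic theory of acceleration shows no comparable saving. Its bounds require most gradients to have error $\mathcal O(\epsilon/D)$ (d'Aspremont, 2008; Schmidt, Le Roux and Bach, 2011; Devolder, Glineur and Nesterov, 2014). Work on tolerance schedules optimizes bounds of this kind for a given method (Van Dessel and Glineur, 2024). The polynomial savings that we know of rely on randomly chosen accuracies, which turn bias into zero-mean noise (Sidford and Zhang, 2023; Paing and Jacot, 2026). This leaves two questions: what is the least total price of solving (1), and is randomness needed to approach it?

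In this work, we answer both questions for known $M,\nu,D$ and unrestricted dimension, up to factors $Q^{o(1)}$.

- **Upper bound (Theorem 1).** A deterministic method solves (1) under adversarial errors with $Q^{1+o(1)}$ calls. Its tolerances are fixed in advance, and the $j$-th smallest is at least $Q^{-o(1)}\sqrt j\,\epsilon/D$.
- **Lower bound (Theorem 2).** For each $j$ up to a constant multiple of $Q$, every method needs $j$ calls with tolerance $\mathcal O(\sqrt j\,\epsilon/D)$ on some high-dimensional instance. This includes randomized methods.
- **Optimal price (Corollary 1).** The same method is therefore nearly optimal for every nonincreasing price that grows by a bounded factor when the tolerance is halved. For prices $\delta^{-\gamma}$ with $\gamma\ne2$, a tuned version loses only logarithmic factors.

For $\nu=1$ and $M=D=1$, nearly all gradients may thus have adversarial error $\epsilon^{3/4+o(1)}$, and only $\epsilon^{-o(1)}$ of them need error $\mathcal O(\epsilon)$.

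Our construction starts from the double loop of Liao, Madden and Zheng. If the momentum is updated with a fresh gradient at each serious step, the errors of the inner loop accumulate as a sum of squares, as independent noise would. The inner loop can then work at lower accuracy. We repeat this saving by using the whole method as its own inner solver.

Section 2 describes the oracle model. Section 3 presents the method, its guarantees, and two settings where the saving is impossible. Section 4 proves the upper bound, and Section 5 concludes. The appendices contain the remaining proofs.

## 2. Preliminaries and problem statement

### 2.1 Oracles with on-demand accuracy

Let $\mathcal F$ be the class of convex functions that satisfy (2) and have a minimizer within distance $D$ of $x_0$. We assume $0<\epsilon\le MD^{1+\nu}$, so $Q\ge1$, and we write $\ell=\ln(36Q)$.

**Assumption 1.** Given a point $x$ and a tolerance $\delta>0$, the oracle returns a vector $g(x,\delta)$ with $\|g(x,\delta)-\nabla f(x)\|\le\delta$.

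The error may depend arbitrarily on all previous calls. Function values are not provided.

We say that $F$ is a *regularized objective with modulus* $\mu\ge0$ if $F-f$ is a known quadratic with Hessian $\mu I$. One oracle call then gives a vector $g_F(x,\delta)$ within distance $\delta$ of $\nabla F(x)$.

### 2.2 Acceleration with inexact gradients

Let $A_0=0$, $a_k=(1+\sqrt{1+4A_k})/2$ and $A_{k+1}=A_k+a_k$. Then $a_k^2=A_{k+1}$ and $\frac12\le a_k-\sqrt{A_k}\le1$, so
$$k^2/4\le A_k\le k^2.\tag{3}$$
The accelerated PBM forms $y_k=(A_kx_k+a_kz_k)/A_{k+1}$ and computes an approximate minimizer $x_{k+1}$ of $f+\frac\rho2\|\cdot-y_k\|^2$. It then sets $z_{k+1}=z_k-a_k(y_k-x_{k+1})$. The vector $\rho(y_k-x_{k+1})$ aggregates the gradients of the inner loop, so any bias in them passes directly into the momentum.

Nesterov's method has the same difficulty. For $\nu=1$ and tolerances $\delta_k$, Schmidt, Le Roux and Bach (2011) prove
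$$f(x_N)-f^\star\le\frac{2M}{(N+1)^2}\Big(D+\frac2M\sum_{k=1}^Nk\delta_k\Big)^2.$$
For the right side to be at most $\epsilon$, we need $N+1=\Omega(Q)$, and at least half of the tolerances must be $\mathcal O(\epsilon/D)$. No choice of schedule avoids this within that bound.

### 2.3 Problem statement

A *price* is a positive nonincreasing function $c(\delta)$. A run with tolerances $\delta_1,\dots,\delta_T$ costs $\sum_tc(\delta_t)$. A method *solves* $\mathcal F$ if it returns an $\epsilon$-solution for every $f\in\mathcal F$ and every oracle satisfying Assumption 1. A randomized method must do so with probability at least $1/2$.

We seek the smallest cost that can be guaranteed independently of $n$, and a deterministic method that approaches it.

## 3. A nested accelerated proximal method

### 3.1 Nesting the accelerated proximal loop

We keep the extrapolation of the accelerated PBM and make two changes. First, the momentum is updated with a new gradient at $x_{k+1}$. Second, the inner loop must return a point $x$ with a small proximal residual:
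$$\|\nabla F(x)+\rho(x-y)\|^2\le\rho^2\|x-y\|^2+(\delta')^2.\tag{4}$$
This is the relative error condition of Monteiro and Svaiter (2013) with an absolute term added. We will show that an outer loop with $N$ steps and tolerance $\delta$ can afford $\delta'=\sqrt N\delta$.

Our inner loop does not use cutting planes or the classical descent test, since there are no function values. It reaches (4) by calling the outer loop on increasingly regularized problems.

Fix an integer $B$, depending only on $\nu$, such that
$$\big[1024\,(i+1)^2\,2^{-\nu i}\big]^{2/(1+3\nu)}\le B\,2^{-\nu i/4}\qquad\text{for all integers }i\ge0.\tag{5}$$
Such a $B$ exists because $2/(1+3\nu)\ge1/2$, and the case $i=0$ gives $B\ge32$. The parameter $q$ below bounds the difficulty of a subproblem. The rule $N(q)\ge B^2$ that sets the number of outer steps is specified in Section 3.2.

**Algorithm 1: $\mathtt{Accel}(F,x_0,\lambda,\delta,q)$**

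1. Set $N=N(q)$, $\rho=\lambda A_N$ and $z_0=x_0$.
2. For $k=0,\dots,N-1$:
   - $y_k=(A_kx_k+a_kz_k)/A_{k+1}$;
   - $x_{k+1}=\mathtt{ProxStep}(F,y_k,\rho,\sqrt N\delta,Bq/N)$;
   - $z_{k+1}=z_k-(a_k/\rho)\,g_F(x_{k+1},\delta)$.
3. Return $x_N$.

**Algorithm 2: $\mathtt{ProxStep}(F,y,\rho,\delta',q')$**, where $F$ has modulus $\mu$

1. Set $F_0=F+\frac\rho2\|\cdot-y\|^2$ and $u_0=y$. For $i\ge0$, define
$$\mu_i=2^i(\mu+\rho),\qquad\lambda_i=\frac{\mu_i}{256},\qquad d_i=\frac{\delta'}{256(i+1)^2},\qquad q_i=2^{-\nu i/4}q'.$$
Let $I$ be the smallest $i\ge0$ with $q_i\le1$.
2. For $i=0,\dots,I-1$:
   - $u_{i+1}=\mathtt{Accel}(F_i,u_i,\lambda_i,d_i,q_i)$;
   - $F_{i+1}=F_i+\frac{\mu_i}2\|\cdot-u_{i+1}\|^2$.
3. Return $u_I-g_{F_I}(u_I,d_I)/\mu_I$.

The function $F_i$ has modulus $\mu_i$. The recursion terminates because
$$q_i\le Bq/N\le q/\sqrt N\le q/32.\tag{6}$$
The complete method is the call
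$$\hat x=\mathtt{Accel}\Big(f,\ x_0,\ \frac{\epsilon}{2D^2},\ \frac{\epsilon}{6D},\ 36Q\Big).\tag{7}$$
Its coefficients and tolerances do not depend on the oracle's answers.

### 3.2 The square-root law and the optimal price

Our default rule for the number of outer steps is
$$N(q)=\max\big\{B^2,\lceil\min\{q,H\}\rceil\big\},\qquad H=\exp\big(\sqrt{\ell\ln\ell}\big).\tag{8}$$

**Theorem 1.** *Let $f\in\mathcal F$ and let Assumption 1 hold. For every integer-valued rule $N(q)\ge B^2$, the point (7) is an $\epsilon$-solution. Let $\delta_1,\dots,\delta_T$ be the requested tolerances.*

*(a) Under rule (8),*
$$T\le EQ\qquad\text{and}\qquad\sum_{t=1}^T\frac1{\delta_t^2}\le E\,\frac{D^2}{\epsilon^2},\tag{9}$$
*where $E=\exp(C\sqrt{\ell\ln\ell})=Q^{o(1)}$ and $C$ depends only on $\nu$. In particular, the $j$-th smallest tolerance is at least $\sqrt{j/E}\;\epsilon/D$.*

*(b) For every $\gamma\ge0$ with $\gamma\ne2$, there is a rule for which*
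$$\sum_{t=1}^T\delta_t^{-\gamma}\le\ell^{\,C}\,(D/\epsilon)^\gamma\max\{1,Q^{1-\gamma/2}\},$$
*where $C$ depends only on $\nu$ and $\gamma$.*

For example, suppose a cheap surrogate gradient has error at most $\bar\delta$. By (9), it can answer all but $E(\bar\delta D/\epsilon)^2$ of the calls.

The next theorem shows that the schedule in (a) is nearly optimal at every level of accuracy.

**Theorem 2.** *Let $j$ be an integer with $1\le j\le Q/6400$, and let $n\ge10^5j^5$. Consider a randomized method that makes fewer than $j$ calls with tolerance below $10\sqrt j\,\epsilon/D$, and any finite number of other calls. For some $f\in\mathcal F$ and some oracle satisfying Assumption 1, it fails to return an $\epsilon$-solution with probability at least $3/4$.*

**Corollary 1.** *Let $Q\ge6400$ and $n\ge Q^5$.*

*(a) Let $c$ be a price with $c(\delta/2)\le\kappa\,c(\delta)$ for all $\delta$, and put*
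$$P=\sum_{j=1}^{\lceil Q\rceil}c\big(\sqrt j\,\epsilon/D\big).$$
*The method (7)–(8), which does not use $c$, costs at most $E^{\mathcal O(1)}P$. Every randomized method that solves $\mathcal F$ has worst-case expected cost $\Omega(P/\ell)$. The constants depend only on $\nu$ and $\kappa$.*

*(b) For $c(\delta)=\delta^{-\gamma}$ with $\gamma\ge0$, every such method has worst-case expected cost*
$$\Omega\big((D/\epsilon)^\gamma\max\{1,Q^{1-\gamma/2}\}\big).$$
*Theorem 1 matches this up to a power of $\ell$ when $\gamma\ne2$, and up to the factor $E$ when $\gamma=2$.*

Compared with $Q$ calls of tolerance $\epsilon/D$, the saving is $Q^{\min\{1,\gamma/2\}-o(1)}$. For $\nu=1$ and $M=D=1$, the costs are as follows, up to $\epsilon^{-o(1)}$.

| Price $\delta^{-\gamma}$ | Inexact Nesterov method | Nested method and lower bound |
|---|---|---|
| $0\le\gamma\le2$ | $\epsilon^{-1/2-\gamma}$ | $\epsilon^{-1/2-3\gamma/4}$ |
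| $\gamma\ge2$ | $\epsilon^{-1/2-\gamma}$ | $\epsilon^{-\gamma}$ |

**Remark 1 (comparison with randomized methods).** The closest earlier work uses multilevel Monte Carlo debiasing (Rhee and Glynn, 2015). Sidford and Zhang (2023) apply it to a price of order $1/\delta$. Paing and Jacot (2026) study general power prices, with emphasis on the regime $\gamma>2$. Feeding such an estimator to Lan's (2012) accelerated stochastic method gives the exponents in the last column in expectation, and we do not claim that randomized upper bound as new. It depends on the oracle being unable to predict which calls will be refined. Theorem 1 holds on every run, even when the adversary knows the whole schedule. Theorem 2 shows that randomization cannot improve the exponents.

**Remark 2 (ingredients).** Lemma 1 below is a variant of the analysis of Monteiro and Svaiter (2013). For absolute errors in that framework, see Barré, Taylor and Bach (2023). The sequence $F_i$ is the recursive regularization of Allen-Zhu (2018) and Foster et al. (2019). Nested accelerated solvers also appear in recursive preconditioning (Spielman and Teng, 2014). Our contribution is to combine these tools so that each level of nesting relaxes the tolerance by about $\sqrt N$ and divides the difficulty by about $N$.

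### 3.3 Two limits of the square-root law

Theorem 1 holds for every $\nu>0$. It has no deterministic analogue for nonsmooth functions.

**Theorem 3.** *Consider $G$-Lipschitz convex functions with a minimizer within distance $D$ of $x_0$, and let $\epsilon\le GD/8$. The oracle returns the exact value and a vector within the requested tolerance of some subgradient. Suppose a deterministic method always returns an $\epsilon$-solution after at most $T$ calls, and $n\ge T+(GD/\epsilon)^2$. Then on some instance it makes more than $(GD/\epsilon)^2/64$ calls with tolerance below $4\epsilon/D$.*

Up to constants, this is what the projected subgradient method uses with a single tolerance.

The type of error also matters. Bundle methods often use inexact subgradients. An *$\eta$-cut* at $x$ is an affine function $\psi\le f$ with $\psi(x)\ge f(x)-\eta$.

**Theorem 4.** *Let $\nu=1$ and $K=MD^2/\epsilon\ge80$. Suppose the oracle answers $(x,\eta)$ with an arbitrary $\eta$-cut at $x$.*

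*(a) For every $b\in[1,\sqrt K]$, a deterministic method finds an $\epsilon$-solution with $\lceil4K/b\rceil$ cuts of tolerance $\epsilon/(4b)$.*

*(b) Suppose a randomized method always makes at most $T$ calls, and its tolerances always satisfy*
$$\sum_{t:\ \eta_t<3\epsilon}\min\{\epsilon/\eta_t,\sqrt K\}<K/800.$$
*If $n$ is large enough in terms of $T$ and $K$, the method fails with probability at least $3/4$ for some $f\in\mathcal F$ and some such oracle.*

*Hence, for $M=D=1$ and the price $\eta^{-\gamma}$ with $\gamma\ge0$, the optimal worst-case cost among methods whose number of calls is bounded independently of $n$ is $\Theta\big(\epsilon^{-\min\{1+\gamma,\,(1+3\gamma)/2\}}\big)$.*

Part (a) is the trade-off of the intermediate gradient method of Devolder, Glineur and Nesterov (2013). Part (b) shows that mixing tolerances cannot improve it. With cuts, acceleration lowers the cost exponent exactly when $\gamma<1$.

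## 4. Technical proofs

This section proves Theorem 1. We analyze each loop assuming that the other is correct, then close the induction and count the calls.

### 4.1 Errors in the outer loop

**Lemma 1.** *Let $F$ be a regularized objective with a minimizer $x^\star$. Suppose every $x_{k+1}$ in Algorithm 1 satisfies (4) with $y=y_k$ and $\delta'=\sqrt N\delta$. Then*
$$F(x_N)-F(x^\star)\le\frac\lambda2\Big(\|x_0-x^\star\|+\frac{3\delta}\lambda\Big)^2.\tag{10}$$

*Proof.* Put $\Delta_k=F(x_k)-F(x^\star)\ge0$ and
$$\Psi_k=\big(2A_k\Delta_k/\rho+\|z_k-x^\star\|^2\big)^{1/2}.$$
Fix $k$. Let $g=\nabla F(x_{k+1})$ and $\hat z=z_k-a_kg/\rho$. Convexity and the definition of $y_k$ give
$$A_{k+1}\Delta_{k+1}-A_k\Delta_k\le A_k\langle g,x_{k+1}-x_k\rangle+a_k\langle g,x_{k+1}-x^\star\rangle=A_{k+1}\langle g,x_{k+1}-y_k\rangle+a_k\langle g,z_k-x^\star\rangle.$$
We also have
$$\frac\rho2\big(\|\hat z-x^\star\|^2-\|z_k-x^\star\|^2\big)=-a_k\langle g,z_k-x^\star\rangle+\frac{a_k^2}{2\rho}\|g\|^2.$$
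Since $A_{k+1}=a_k^2$, the two right sides add up to
$$\frac{a_k^2}{2\rho}\Big(\|g+\rho(x_{k+1}-y_k)\|^2-\rho^2\|x_{k+1}-y_k\|^2\Big)\le\frac{(a_k\delta')^2}{2\rho},$$
where we used (4). Moreover, $\|z_{k+1}-\hat z\|\le a_k\delta/\rho$. The triangle inequality in $\mathbb R^{1+n}$ therefore gives
$$\Psi_{k+1}\le\sqrt{\Psi_k^2+(a_k\delta'/\rho)^2}+a_k\delta/\rho.$$
For $u,v\ge0$ we have $\sqrt{(u+v)^2+w^2}\le\sqrt{u^2+w^2}+v$. Induction then yields
$$\Psi_N\le\Big(\Psi_0^2+\frac{(\delta')^2}{\rho^2}\sum_{k<N}a_k^2\Big)^{1/2}+\frac\delta\rho\sum_{k<N}a_k.$$
Thus the inner errors add in squares, and only the errors at serious steps add linearly.

We have $\sum_{k<N}a_k=A_N$ and $\sum_{k<N}a_k^2\le NA_N$. By (3), $(\delta')^2NA_N=\delta^2N^2A_N\le4\delta^2A_N^2$. Hence
$$\Psi_N\le\Psi_0+3\delta A_N/\rho=\|x_0-x^\star\|+3\delta/\lambda.$$
Finally, $\Delta_N\le\lambda\Psi_N^2/2$. ∎

### 4.2 Residuals in the inner loop

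Define the *size* of a pair $(\lambda,\delta)$ by
$$\sigma(\lambda,\delta)=\big(M\delta^{\nu-1}\lambda^{-\nu}\big)^{2/(1+3\nu)}.$$
It satisfies $\sigma(N^2\lambda,\sqrt N\delta)=\sigma(\lambda,\delta)/N$, which is the scaling behind the recursion.

**Lemma 2.** *In Algorithm 2, suppose that $\mu\le\rho$, that $\sigma(\lambda_I,d_I)\le1$, and that each call of $\mathtt{Accel}$ satisfies (10) with its own arguments. Then the output $x$ satisfies (4).*

*Proof.* Let $p_i$ be the minimizer of $F_i$, and put $r_i=\mu_i\|u_i-p_i\|$ for $0\le i\le I$.

**Step 1: contraction.** Let $i<I$. Strong convexity and (10) give
$$\|u_{i+1}-p_i\|\le\sqrt{\lambda_i/\mu_i}\,\big(\|u_i-p_i\|+3d_i/\lambda_i\big)=\tfrac1{16}\|u_i-p_i\|+48d_i/\mu_i.$$
The inequalities $F_{i+1}(p_{i+1})\le F_{i+1}(p_i)$ and $F_i(p_{i+1})\ge F_i(p_i)$ imply $\|u_{i+1}-p_{i+1}\|\le\|u_{i+1}-p_i\|$. Since $\mu_{i+1}=2\mu_i$, we obtain
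$$r_{i+1}\le r_i/8+96d_i.\tag{11}$$

**Step 2: the gradient at $p_I$.** For $l<I$ we have $\nabla F_l(p_{l+1})=\mu_l(u_{l+1}-p_{l+1})$. Strong convexity of $F_l$ gives
$$\|p_{l+1}-p_l\|\le\|u_{l+1}-p_{l+1}\|=r_{l+1}/\mu_{l+1}.$$
Consequently $\|p_I-u_{i+1}\|\le\sum_{l=i+1}^Ir_l/\mu_l$. Using $\nabla F_I(p_I)=0$ and $\sum_{i<l}\mu_i\le\mu_l$, we get
$$\|\nabla F_0(p_I)\|\le\sum_{i<I}\mu_i\|p_I-u_{i+1}\|\le\sum_{l=1}^Ir_l.$$

**Step 3: the final step.** The condition $\sigma(\lambda_I,d_I)\le1$ gives $Mt^\nu\le d_I^{1-\nu}(\lambda_It)^\nu\le d_I+\lambda_It$ for all $t\ge0$. Hence
$$\|\nabla f(u)-\nabla f(u')\|\le d_I+\lambda_I\|u-u'\|\qquad\forall u,u'.$$
Let $e$ be the oracle error in the last line of Algorithm 2. Since $\nabla F_I(u_I)=\nabla f(u_I)-\nabla f(p_I)+\mu_I(u_I-p_I)$, we have
$$\mu_I\|x-p_I\|=\|\nabla f(u_I)-\nabla f(p_I)+e\|\le r_I/256+2d_I.$$
Because $\lambda_I+\mu_0\le2\mu_I$, it follows that
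$$r_{I+1}:=\|\nabla F_0(x)-\nabla F_0(p_I)\|\le d_I+2\mu_I\|x-p_I\|\le r_I/128+5d_I.$$
So (11) also holds for $i=I$.

**Step 4: summation.** Let $S=\sum_{i=1}^{I+1}r_i$. Steps 2 and 3 show that $\|\nabla F_0(x)\|\le S$. Summing (11) and using $\sum_{i\ge0}(i+1)^{-2}\le5/3$ gives
$$S\le(r_0+S)/8+5\delta'/8.$$
Strong convexity of $F_0$ and $\mu_0\le2\rho$ give
$$r_0\le\mu_0\|y-x\|+\mu_0\|x-p_0\|\le2\rho\|x-y\|+S.$$
Combining these bounds yields $S\le\frac13\rho\|x-y\|+\frac56\delta'$. Since $\frac19+\frac{25}{36}\le1$, the Cauchy–Schwarz inequality gives $S^2\le\rho^2\|x-y\|^2+(\delta')^2$. This proves (4), because $\nabla F_0(x)=\nabla F(x)+\rho(x-y)$. ∎

### 4.3 Proof of Theorem 1

**Correctness.** We say that a call $\mathtt{Accel}(F,x_0,\lambda,\delta,q)$ is *valid* if $F$ has a minimizer, its modulus satisfies $\mu\le256\lambda$, and $\sigma(\lambda,\delta)\le q$. We show that every valid call satisfies (10), by induction on the depth of its recursion.

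In a valid call, (3) and $N\ge32$ give $\rho\ge\lambda N^2/4\ge\mu$. Inside each of its proximal steps,
$$\lambda_i\ge\frac{2^iN^2\lambda}{1024},\qquad d_i=\frac{\sqrt N\delta}{256(i+1)^2}.$$
Together with (5), this gives
$$\sigma(\lambda_i,d_i)\le\frac{\sigma(\lambda,\delta)}N\Big[\big(256(i+1)^2\big)^{1-\nu}\big(1024\cdot2^{-i}\big)^\nu\Big]^{2/(1+3\nu)}\le\frac{Bq}N\,2^{-\nu i/4}=q_i.$$
Thus all recursive calls, if there are any, are valid, and $\sigma(\lambda_I,d_I)\le1$. Lemma 2 gives (4), and Lemma 1 gives (10).

The call (7) is valid, since $\mu=0$ and its size is at most $(6MD^{1+\nu}/\epsilon)^{2/(1+3\nu)}\le36Q$. For this call $3\delta/\lambda=D$, so (10) gives $f(\hat x)-f^\star\le2\lambda D^2=\epsilon$.

**A recursion for the cost.** Fix $\gamma\ge0$. For a call of $\mathtt{Accel}$ with parameters $\delta$ and $q>1$, let $W(q)$ be the sum of $(\delta/\delta_t)^\gamma$ over all oracle calls that it generates. Once the rule is fixed, this number depends only on $q$. Set $W(q)=1$ for $q\le1$. Reading off the two algorithms,
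$$W(q)=N+256^\gamma N^{1-\gamma/2}\sum_{i=0}^I(i+1)^{2\gamma}\,W(q_i).\tag{12}$$
For the complete method, $\sum_t\delta_t^{-\gamma}=(6D/\epsilon)^\gamma W(36Q)$. Every parameter $q$ that occurs is at most $36Q$, so $I+1\le7\ell/\nu$.

First let $\gamma\le2$, and put $\alpha=1-\gamma/2$ and $U(q)=W(q)/q^\alpha$. Since $Nq_i/q=B2^{-\nu i/4}$, equation (12) gives
$$U(q)\le N(q)/q^\alpha+\Gamma\max_{i\le I}U(q_i),$$
where $\Gamma\ge2$ is an upper bound on $256^\gamma B^\alpha\sum_{i\le I}(i+1)^{2\gamma}2^{-\alpha\nu i/4}$. We can take $\Gamma=\mathcal O(1)$ if $\gamma<2$, and $\Gamma=\mathcal O(\ell^5)$ if $\gamma=2$.

The rules that we use for $\gamma\le2$ satisfy $N(q)\le B^2q$. Then $q_I\ge1/B$: if $I=0$ it equals $Bq/N$, and otherwise it exceeds $2^{-1/4}$. Hence $U(q_I)\le B$. If the recursion has at most $m$ levels, we conclude that
$$U(36Q)\le\Gamma^m\Big(B+\sup_{1<q\le36Q}N(q)/q^\alpha\Big).\tag{13}$$

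**Part (a).** Under rule (8), each level with $q\ge H$ divides $q$ by at least $\sqrt H$, by (6). A level with $q<H$ has $N\ge q$, so its parameters $q_i$ are at most $B$. A level with $q\le B$ makes no recursive calls. Therefore
$$m\le2\ell/\ln H+3=2\sqrt{\ell/\ln\ell}+3.$$
Also $N(q)\le B^2+H+1$. For both $\gamma=0$ and $\gamma=2$, (13) now gives $U(36Q)\le\exp(\mathcal O(\sqrt{\ell\ln\ell}))$. These are the two bounds in (9). The $j$-th smallest tolerance $\delta_{(j)}$ satisfies $j/\delta_{(j)}^2\le\sum_t\delta_t^{-2}$, which proves the last claim.

**Part (b).** For $\gamma<2$, take $N(q)=\max\{B^2,\lceil q^\alpha\rceil\}$. Then $N(q)/q^\alpha\le B^2$, and (6) gives $q_i\le q^{1-\alpha/2}$. The parameter falls below $B$ after $\mathcal O(\ln\ell)$ levels, so $m=\mathcal O(\ln\ell)$. By (13), $W(36Q)\le\ell^{\mathcal O(1)}Q^\alpha$.

For $\gamma>2$, use at every level the smallest integer $N\ge B^2$ with
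$$256^\gamma N^{1-\gamma/2}(7\ell/\nu)^{2\gamma+1}\le1/2.$$
Then (12) gives $W(q)\le N+\frac12\max_iW(q_i)$. By induction, $W(36Q)\le2N=\ell^{\mathcal O(1)}$. ∎

## 5. Conclusion

For unconstrained convex problems with a Hölder continuous gradient and known constants, nesting the accelerated proximal loop makes adversarial gradient errors nearly as cheap as independent noise. The resulting square-root law is optimal in high dimension up to subpolynomial factors.

The results concern oracle cost. The constants in the analysis are large, and we have not tested the method numerically. We do not know whether the factor $E$ in (9) can be made polylogarithmic for a deterministic method. It would also be useful to remove the need to know $M$, $\nu$ and $D$.

## Appendix A. Optimality of the square-root law

In both appendices we translate and rescale so that $x_0=0$ and $D=1$.

### A.1 A family of hard functions

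We use the function of Nemirovski and Yudin (1983), smoothed as in Guzmán and Nemirovski (2015). Its directions are random, as in Woodworth and Srebro (2016) and Diakonikolas and Guzmán (2020). The additional step is to bound how many directions an answer of a given accuracy has to reveal.

Fix orthonormal vectors $v_1,\dots,v_j$. Let $\theta=1/(8j^{3/2})$ and $0<\tau\le1/(16\sqrt j)$. For $0\le r\le j$, define
$$h_r(x)=\max\Big\{-\frac1{2\sqrt j},\ \ 2\|x\|-2,\ \ \max_{1\le i\le r}\big(\langle v_i,x\rangle-i\theta\big)\Big\},$$
$$\varphi_r(x)=\min_u\Big\{h_r(u)+\frac{\|u-x\|^2}{2\tau}\Big\}.$$
Each $h_r$ is convex and $2$-Lipschitz. By standard properties of the Moreau envelope, $\varphi_r$ is convex and $h_r-2\tau\le\varphi_r\le h_r$. Its gradient is $(1/\tau)$-Lipschitz and has norm at most $2$.

Clearly $\varphi_r\le\varphi_j$. The minimum of $\varphi_j$ is $-1/(2\sqrt j)$. It is attained at $-\sum_iv_i/(2\sqrt j)$, which has norm $1/2$.

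Call a point $x$ *$r$-blind* if $\|x\|\ge3$, or if $|\langle v_i,x\rangle|\le\theta/4$ for all $i>r$.

**Lemma 3.** *Let $x$ be $r$-blind.*

*(i) We have $\varphi_j(x)-\varphi_r(x)\le1/(2\sqrt j)$.*

*(ii) If $b\ge1$ is an integer and $r+2b-1\le j$, then $\varphi_j(x)-\varphi_{r+2b-1}(x)\le\max\{0,\ \tau/b-b\theta/2\}$.*

*(iii) If $r<j$, then $\varphi_j(x)-\min\varphi_j>1/(5\sqrt j)$.*

*Proof.* Let $r'=r$ in (i) and $r'=r+2b-1$ in (ii). Let $u$ attain the minimum that defines $\varphi_{r'}(x)$. Then
$$\varphi_j(x)-\varphi_{r'}(x)\le h_j(u)-h_{r'}(u).$$
If $\|x\|\ge3$, then $\|u\|\ge3-2\tau\ge2$. The norm term then dominates all linear pieces at $u$, so the right side is zero.

Suppose now that $\|x\|<3$. The norm term is inactive at the origin, so the optimality condition for $u$ reads
$$x-u=\tau\sum_{i\le r'}w_iv_i+su,\qquad s\ge0,\quad w_i\ge0,\quad\sum_iw_i\le1.$$
Set $w_i=0$ for $i>r'$. Then $(1+s)\langle v_i,u\rangle=\langle v_i,x\rangle-\tau w_i$. For every $i>r$, this gives
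$$-\theta/4-\tau w_i\le\langle v_i,u\rangle\le\theta/4.$$
The pieces of $h_j$ that are missing from $h_{r'}$ are therefore at most $\theta/4-(r'+1)\theta<0$ at $u$. Since $h_{r'}\ge-1/(2\sqrt j)$, this proves (i).

For (ii), some $i\in\{r+1,\dots,r+b\}$ has $w_i\le1/b$. Hence $h_{r'}(u)\ge-\theta/4-\tau/b-(r+b)\theta$. The missing pieces exceed this by at most $\tau/b+\theta/2-b\theta\le\tau/b-b\theta/2$.

For (iii), blindness gives $h_j(x)\ge-\theta/4-j\theta$. Thus
$$\varphi_j(x)-\min\varphi_j\ge\frac1{2\sqrt j}-\frac\theta4-j\theta-2\tau\ge\frac7{32\sqrt j}>\frac1{5\sqrt j}.\qquad∎$$

**Auxiliary runs.** Draw $(v_1,\dots,v_j)$ uniformly among orthonormal frames. An *auxiliary run* of a method keeps a counter $r$, which starts at $0$. Each call raises $r$ by an amount determined by its tolerance, and is then answered using only $v_1,\dots,v_r$. We may assume that the method stops before exceeding its stated budget, whatever answers it receives.

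Condition on the method's random seed and on the vectors revealed so far. The next point is then fixed, and each unrevealed $v_i$ is uniform on the unit sphere of a subspace of dimension at least $n-j$. By Chebyshev's inequality and a union bound over $i$, this point fails to be blind for the current counter with probability at most
$$j\cdot\frac{9}{(\theta/4)^2(n-j)}=\frac{9216\,j^4}{n-j}.\tag{14}$$

### A.2 Proof of Theorem 2

Take $\tau=\theta/2$ and $f=5\sqrt j\,\epsilon\,\varphi_j$. For two points at distance $t$, the gradients of $f$ differ by at most
$$5\sqrt j\,\epsilon\min\{4,t/\tau\}\le5\sqrt j\,\epsilon\,4^{1-\nu}(16j^{3/2}t)^\nu\le80\,\epsilon\,j^{(1+3\nu)/2}\,t^\nu\le Mt^\nu.$$
The last step uses $j\le Q/6400$. Thus $f\in\mathcal F$.

Since $\|\nabla f\|\le10\sqrt j\,\epsilon$, the oracle may return $0$ whenever the tolerance is at least $10\sqrt j\,\epsilon$. We call the other queries *fine*, and the oracle answers them exactly.

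In the auxiliary run, a fine query raises $r$ by one and receives $5\sqrt j\,\epsilon\,\nabla\varphi_r(x)$ for the new value of $r$. All other queries receive $0$. The fine queries and the output are at most $j$ points in total. By (14), all of them are blind when chosen, with probability at least $3/4$.

At an $r$-blind point, Lemma 3(ii) with $b=1$ gives $\varphi_j(x)=\varphi_{r+1}(x)$. Since $\varphi_j\ge\varphi_{r+1}$ everywhere, their gradients agree at $x$. On the event above, the auxiliary run therefore coincides with the true run. The final counter is below $j$, so Lemma 3(iii) shows that the output has error greater than $\epsilon$. Averaging over the frames gives one function on which the failure probability is at least $3/4$. ∎

### A.3 Proof of Corollary 1

By Theorem 1(a) and the assumptions on $c$, the cost of the method is at most
$$\sum_{j\le EQ}c\big(\sqrt{j/E}\,\epsilon\big)\le\kappa^{\lceil\log_2\sqrt E\rceil}\sum_{j\le EQ}c\big(\sqrt j\,\epsilon\big)\le\kappa^{\lceil\log_2\sqrt E\rceil}\lceil E\rceil P.$$

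For the lower bounds, let $J=\lfloor Q/6400\rfloor$ and $1\le j\le J$. Suppose a method solves $\mathcal F$ with expected cost below $j\,c(10\sqrt j\,\epsilon)/8$ on every instance. By Markov's inequality, it makes $j$ fine queries with probability less than $1/8$. Stopping it just before the $j$-th fine query gives a method with success probability above $3/8$. This contradicts Theorem 2.

Since $c(10\delta)\ge\kappa^{-4}c(\delta)$, the worst-case expected cost is at least $V/(8\kappa^4)$, where
$$V=\max_{1\le j\le J}\ j\,c(\sqrt j\,\epsilon).$$
We have $\lceil Q\rceil\le12800J$, and $c$ is nonincreasing. Hence $c(\sqrt j\,\epsilon)\le12800V/j$ for every $j\le\lceil Q\rceil$. Summing gives $P\le12800\,\ell V$, which proves (a). Part (b) follows by taking $j=1$ and $j=J$ in the definition of $V$. ∎

## Appendix B. Nonsmooth objectives and inexact cuts

### B.1 Proof of Theorem 3

The proof hides a common slope in all the pieces that the method never examines accurately. A related device appears in the deterministic finite-sum bounds of Woodworth and Srebro (2016).

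Rescale so that $G=1$. Let $m=\lfloor1/(4\epsilon^2)\rfloor+1$, let $e_i$ be the coordinate vectors, and define
$$f_0(x)=\max\Big\{\|x\|-1,\ \ \tfrac12\max_{i\le m}\langle e_i,x\rangle\Big\}.$$
Then $f_0\ge-1/(2\sqrt m)>-\epsilon$. Run the method on $f_0$, answering each call with the exact value and the gradient of an active piece. Let $\mathcal J$ be the set of indices of linear pieces returned at calls with tolerance below $4\epsilon$. Suppose, for a contradiction, that $|\mathcal J|\le1/(64\epsilon^2)$.

Since $n\ge m+T+2$, there is a unit vector $s$ orthogonal to $e_1,\dots,e_m$, to all query points, and to the output $\hat x$. Define
$$f(x)=\max\Big\{\|x\|-1,\ \ \max_{i\le m}\big(\tfrac12\langle e_i,x\rangle-4\epsilon\,\mathbf 1_{\{i\notin\mathcal J\}}\langle s,x\rangle\big)\Big\}.$$
Both $f_0$ and $f$ are convex and $1$-Lipschitz. They vanish at the origin and are positive outside the unit ball, so both have a minimizer in that ball.

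At every query point, the corresponding pieces of $f$ and $f_0$ have equal values. Their gradients differ only for indices $i\notin\mathcal J$, and then by $4\epsilon$. Such pieces were returned only when the tolerance was at least $4\epsilon$. All the answers are therefore admissible for $f$, and with these answers the method returns $\hat x$ on $f$ as well.

We have $f(\hat x)=f_0(\hat x)>-\epsilon$. On the other hand, the point $x'=s/2-4\epsilon\sum_{i\in\mathcal J}e_i$ satisfies $\|x'\|^2\le1/2$. Every linear piece of $f$ equals $-2\epsilon$ at $x'$, and $\|x'\|-1\le-1/4\le-2\epsilon$. Thus $\min f\le-2\epsilon$, and $\hat x$ is not an $\epsilon$-solution. This is a contradiction. ∎

### B.2 Proof of Theorem 4

**Part (a).** Let $\psi$ be an $\eta$-cut at $y$. The function $f-\psi$ is nonnegative, has an $M$-Lipschitz gradient, and is at most $\eta$ at $y$. Its gradient at $y$ therefore has norm at most $\sqrt{2M\eta}$, as in the bound on inexact subgradients of Liao, Madden and Zheng (2025). It follows that
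$$\psi(x)\le f(x)\le\psi(x)+M\|x-y\|^2+2\eta\qquad\forall x.\tag{15}$$

Set $\eta=\epsilon/(4b)$, $N=\lceil4K/b\rceil\ge4b$, $t_k=\min\{(k+2)/2,\,b\}$ and $z_0=x_0$. For $k<N$, let $\psi_k$ be an $\eta$-cut at $y_k$, where
$$y_k=x_k+\frac{z_k-x_k}{t_k},\qquad z_{k+1}=z_k-\frac{t_k\nabla\psi_k}{2M},\qquad x_{k+1}=x_k+\frac{z_{k+1}-x_k}{t_k}.$$
Let $x^\star$ be a minimizer with $\|x^\star\|\le1$, and let $\Delta_k=f(x_k)-f^\star$. The point $z_{k+1}$ minimizes $t_k\psi_k+M\|\cdot-z_k\|^2$. Together with (15), this gives
$$t_k^2\Delta_{k+1}\le(t_k^2-t_k)\Delta_k+M\big(\|z_k-x^\star\|^2-\|z_{k+1}-x^\star\|^2\big)+2\eta t_k^2.$$
Summing and using $t_0=1$, we obtain
$$\sum_{k=1}^Nw_k\Delta_k\le M+2\eta b\sum_{k<N}t_k,$$
where $w_k=t_{k-1}^2-t_k^2+t_k$ for $k<N$ and $w_N=t_{N-1}^2$. These weights are nonnegative because $t_{k-1}\ge t_k-\frac12$. Their sum is $\sum_{k<N}t_k\ge Nb/2$. The weighted average of the iterates thus has error at most $2M/(Nb)+2\eta b\le\epsilon$.

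**Part (b).** Use the family of Appendix A.1 with $j=\lfloor K/80\rfloor\ge K/160$ and $\tau=1/(16\sqrt j)$. Let $f=5\sqrt j\,\epsilon\,\varphi_j$. Its gradient is Lipschitz with constant $80j\epsilon\le M$, so $f\in\mathcal F$.

In the auxiliary run, a call with $\eta\ge3\epsilon$ leaves $r$ unchanged. Any other call raises $r$ by $2b-1$, where now $b=\lceil\min\{\epsilon/\eta,\sqrt j\}\rceil$. Since $\epsilon/\eta>1/3$, this increase is at most $5\min\{\epsilon/\eta,\sqrt K\}$. The counter therefore stays below $K/160\le j$.

Each call is answered with the tangent plane of $5\sqrt j\,\epsilon\,\varphi_r$ at the query point, for the updated $r$. This plane is a minorant of $f$. Suppose the query point is blind when chosen.

- If $\eta\ge3\epsilon$, Lemma 3(i) bounds the error of the cut by $5\epsilon/2\le\eta$.
- Otherwise, Lemma 3(ii) bounds it by $\frac{5\epsilon}{16}\max\{0,\ 1/b-b/j\}$. This is at most $\eta$, because $b\ge\epsilon/\eta$ or $b\ge\sqrt j$.

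Let the true oracle give the auxiliary answer whenever it is an $\eta$-cut, and an exact cut otherwise. By (14), for large $n$ all queries and the output are blind with probability at least $3/4$. On this event the two runs coincide, and Lemma 3(iii) shows that the output has error greater than $\epsilon$. Averaging over the frames proves (b).

**The cost exponent.** Let $M=1$, so that $K=1/\epsilon$. Taking $b=1$ or $b=\sqrt K$ in (a) gives cost $\mathcal O\big(\epsilon^{-\gamma}K\min\{1,K^{(\gamma-1)/2}\}\big)$.

Conversely, a call with $\beta=\epsilon/\eta>1/3$ costs $\epsilon^{-\gamma}\beta^\gamma$ and contributes $\min\{\beta,\sqrt K\}$ to the sum in (b). The ratio of these two quantities is $\Omega\big(\epsilon^{-\gamma}\min\{1,K^{(\gamma-1)/2}\}\big)$. By (b), a successful method must accumulate a total contribution of at least $K/800$ on some run. The upper and lower bounds therefore match, and both are of order $\epsilon^{-\min\{1+\gamma,\,(1+3\gamma)/2\}}$. ∎
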